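# Pricing Congestion Rules Out Polylogarithmic Competitiveness in Online Service Function Chain Placement, Even on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the online service function chain (SFC) placement problem of Shang, Liu and Yang, traffic volumes change over time. The operator pays for running virtual network functions (VNFs), for the maximum node and link congestion in each slot, and for migrations. We prove that no randomized online algorithm for this problem has a polylogarithmic competitive ratio. This holds on undirected trees, with unlimited computation and perfect predictions over any fixed window. Let $n$ be the network size, and let $W$ be the largest ratio between the cost of migrating a whole chain and that of migrating its cheapest VNF. For $W$ up to $\exp(c(\log\log n/\log\log\log n)^2)$, the worst-case ratio is at least $W/20$. The bound applies to chains with equal migration costs, and to chains of two VNFs with unequal costs. Its proof uses matching vector codes. We also give an $O(W\log^6(nW))$-competitive algorithm for all undirected networks, so the bound is tight in this range up to polylogarithmic factors. The factor $W$ disappears if the offline solution is held to, and charged for, a congestion budget announced in each slot. The algorithm sees the current demands and is not claimed to run in polynomial time.

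**Index Terms**—service function chain, network congestion, migration, competitive analysis, matching vectors

## 1 Introduction

A service function chain passes traffic through a sequence of VNFs hosted on network points of presence (N-PoPs). A good placement keeps operating costs low and avoids overloading N-PoPs and links. When volumes change, the placement can be repaired by migrating VNFs, at a price.

Shang, Liu and Yang [1] argue that capacity constraints alone do not capture this tradeoff, and they put the maximum congestion into the objective. For one time slot they prove a logarithmic approximation ratio, with a constant that depends on the heterogeneity of the instance. For changing demands they combine predictions with randomized rounding. The resulting algorithm does well in simulations, but its guarantee is argued only when migration is a small part of the cost. The question they leave is whether any algorithm can keep a logarithmic, or polylogarithmic, guarantee online.

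There are reasons to expect so. The network, the chains and all unit prices are known in advance, and only one number per chain varies. Fractional problems with changing packing and covering constraints also admit logarithmic ratios when the packing constraints may be slightly violated [2].

We show that the answer is no. The governing parameter is the *weighted chain length*

$$W=\max_{r}\ \frac{\sum_{x}\delta_{r,x}}{\min_x\delta_{r,x}},$$

where $\delta_{r,x}$ is the cost of migrating VNF $x$ of chain $r$. With equal migration costs, $W$ is the length of the longest chain. Our contributions are as follows.

- We prove a lower bound of $W/20$ on trees whose size satisfies $\log n=W^{o(1)}$ (Theorem 1). This excludes every ratio of the form $W^{1-\epsilon}\,\mathrm{polylog}(n)$. Neither predictions nor running time help.
- We give an $O(W\log^6(nW))$-competitive algorithm for every undirected network (Theorem 2). Its ratio does not depend on the demands, capacities, operating costs, horizon or number of chains.
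- We show that a congestion budget, announced in each slot and charged to the offline solution, reduces the factor to $O(\log^7(nW))$ on undirected networks (Theorem 3). The obstacle is therefore not knowing *when* the optimum tolerates congestion.

The lower bound rests on a feature of this objective. A slot costs the same whether one chain congests its server or a thousand chains congest theirs. A cheap solution therefore makes many chains suffer in the same slots. We build an instance in which this coordination requires the locations of the chains to encode a secret. Each revealed symbol of the secret forces an online algorithm to move a constant fraction of all chains, or to pay as much in congestion. The offline solution positions each chain once per secret. Matching vectors let the secret be longer than any power of $\log n$.

Section 2 states the model and proves the lower bound. Section 3 proves both upper bounds. Section 4 discusses related work, and Section 5 concludes.

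## 2 SFC Placement with Priced Congestion

### 2.1 Optimization Model

We use the online model of [1] on an undirected network $(V,E)$ with $n=|V|$. Its congestion weights are absorbed into the capacities. Table 1 lists the fixed data and the demands.

**TABLE 1. Notations**

| Notation | Definition |
|---|---|
| $R$, $X_r$ | set of chains; ordered VNFs of chain $r$ |
| $l_r(t)$ | demand of chain $r$ in slot $t$ |
| $M^v$, $N^e$ | capacity of N-PoP $v$; bandwidth of link $e$ |
| $\alpha^v_{r,x}\ge0$ | unit operating cost of VNF $x$ of $r$ on $v$ |
| $\delta_{r,x}>0$ | cost of one migration of that VNF |
| $\beta,\gamma$ | prices of N-PoP and link congestion |

In slot $t$, every VNF sits on one N-PoP $v_{r,x}(t)$ and loads it by $l_r(t)$. Each *hop*, meaning a pair of consecutive VNFs, sends a splittable flow of value $l_r(t)$. Rerouting is free. Let $Y(t)$ and $Z(t)$ be the largest ratios of load to capacity over N-PoPs and over links. Starting from a given placement, the total cost is

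$$\sum_t\Big(\sum_{r,x}\alpha^{v_{r,x}(t)}_{r,x}\,l_r(t)+\beta Y(t)+\gamma Z(t)+\sum_{r,x}\delta_{r,x}\mathbf 1[v_{r,x}(t)\ne v_{r,x}(t-1)]\Big).$$

An algorithm with *window* $w\ge1$ knows the demands of slots $t,\dots,t+w-1$ when it acts in slot $t$. It is $\rho$-competitive if, on every fixed demand sequence, its expected cost is at most $\rho\cdot\mathrm{OPT}$ plus a constant independent of the sequence.

### 2.2 Construction of the Hard Instance

Fix any migration costs $\delta_1,\dots,\delta_k$ with minimum $1$ and sum $W\ge4$. Every chain will have these costs. Let $m=\lceil\log_2W\rceil$ and $I=\{0,1\}^m$. Let $p$ be the least prime that is at least $\max\{5,\sqrt m\}$, and let $q$ be the next prime. Then $pq>m$ and $q=O(\sqrt m)$. Put

$$h=(m+1)^q,\qquad U=q^m,\qquad L=hm+2m+1.$$

We first need a known construction of matching vectors [3], [4].

**Lemma 1.** *There are $u_i,v_i\in\mathbb F_p^h$ and $u'_i,v'_i\in\mathbb F_q^h$, for $i\in I$, with $\langle u_i,v_i\rangle=1$ and $\langle u'_i,v'_i\rangle=1$. For $i\ne j$, at least one of $\langle u_i,v_j\rangle$ and $\langle u'_i,v'_j\rangle$ is zero.*

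*Proof.* For fixed $j$, the Hamming distance $\mathrm{dist}(i,j)$ is affine in the bits of $i$. Hence $1-\mathrm{dist}(i,j)^{p-1}$ is a combination of the multilinear monomials of degree below $q$ in those bits. There are at most $h$ such monomials. Let $u_i$ list their values and $v_j$ their coefficients, modulo $p$. The inner product is $1$ if $p$ divides $\mathrm{dist}(i,j)$ and $0$ otherwise. Do the same for $q$. No distance between $1$ and $m$ is divisible by both primes. □

**The code.** Let $\mathcal T=(\mathbb F_p^h)^m$ be the set of *types*, and let $\Sigma=(\mathbb F_q^h)^m$. For $x\in\mathbb F_p$, write $[x]$ for its representative in $\{0,\dots,p-1\}$, read in $\mathbb F_q$. For $a\in\Sigma$ and $z\in\mathcal T$, define vectors in $\mathbb F_q^m$ by

$$\pi_i(a)=(\langle u'_i,a_e\rangle)_{e\le m},\qquad \psi_i(z)=([\langle z_e,v_i\rangle])_{e\le m}.$$

The map $\pi_i$ is linear and onto. An *$i$-block* is a set $\{(z_e+x_eu_i)_{e\le m}:x\in\mathbb F_p^m\}$. The $i$-blocks partition $\mathcal T$, and $\psi_i$ maps each bijectively onto $\{0,\dots,p-1\}^m$. We write $\circ$ for the coordinatewise product.

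The next lemma consists of $m$ parallel copies of a two-server private information retrieval scheme. The scheme is that of Dvir and Gopi [5], in essentially the simplified form of [6].

**Lemma 2.** *For every $s=(s_i)_{i\in I}$ with $s_i\in\mathbb F_q^m$, there is a map $a_s:\mathcal T\to\Sigma$ such that, for every $i$, the vector $\pi_i(a_s(z))-s_i\circ\psi_i(z)$ is constant on each $i$-block.*

*Proof.* Set $a_s(z)_e=\sum_j s_{j,e}[\langle z_e,v_j\rangle]\,v'_j$. Coordinate $e$ of the vector in question is

$$\sum_{j\ne i}s_{j,e}\,[\langle z_e,v_j\rangle]\,\langle u'_i,v'_j\rangle.$$

Whenever the last factor is nonzero, $\langle u_i,v_j\rangle=0$. So no term changes when a multiple of $u_i$ is added to $z_e$. □

**Chains.** Let $\Omega=(\Sigma\times\mathbb F_q)^L$ and $R=\mathcal T\times\Omega$. Chain $(z,\omega)$ has type $z$. For $\omega=((o_\ell,\nu_\ell))_{\ell\le L}$, $a\in\Sigma$ and $\eta\in\mathbb F_q^m$, define

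$$\mathrm{key}_a(\omega)=(o_\ell-\nu_\ell a)_{\ell\le L},\qquad \mathrm{tag}_{i,\eta}(\omega)=(\pi_i(o_\ell)-\nu_\ell\eta)_{\ell\le L}.$$

Keys will decide which chains share a server, and tags will decide which chains are active together. For fixed $i$ and $\eta$, each of the $U^L$ tag values is taken equally often. Put $B=p^m|\Omega|/U^L$.

**Lemma 3.** *Each value of $\mathrm{key}_a$ is taken by exactly $q^L$ elements of $\Omega$. Their values of $\mathrm{tag}_{i,\eta}$ are all equal if $\pi_i(a)=\eta$, and all distinct otherwise.*

*Proof.* Given the key, $\omega$ is determined by a free choice of $\nu_1,\dots,\nu_L$. The rest follows from

$$\mathrm{tag}_{i,\eta}(\omega)_\ell=\pi_i(\mathrm{key}_a(\omega)_\ell)+\nu_\ell(\pi_i(a)-\eta).\qquad\square$$

**Network.** Set $\beta=B/2$ and $\gamma=1$. There is one *data center* for each $a\in\Sigma$. It has a hub of capacity $k|R|U$, joined by links of bandwidth $2|R|U$ to the following leaves:

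- a *shared server* of capacity $U$ for each type and each value of $\mathrm{key}_a$;
- a *private server* of capacity $1$ for each chain.

Each hub is joined to a common root, of capacity $1$, by a link of bandwidth $1/\beta$. The network is a tree of depth two.

In each chain, call one VNF of migration cost $1$ *light*. In data center $a$, the light VNF of $(z,\omega)$ is permitted on its private server and on the shared server of $(z,\mathrm{key}_a(\omega))$. The other VNFs are permitted on the hubs. The unit operating cost is $0$ on permitted N-PoPs and $\beta$ elsewhere.

**Demands.** The input consists of independent *phases*. A phase draws a uniform secret $s$ and has one *round* for each $i\in I$, in a fixed order.

Round $i$ draws independent uniform shifts $\zeta_z\in(\mathbb F_q^m)^L$, one per type. It begins with $w$ slots of zero demand. It then has one slot for each triple $(\Gamma,b,y)$, where $\Gamma$ is an $i$-block, $b\in(\mathbb F_q^m)^L$ and $y\in\mathbb F_q^m$. In this slot put

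$$\eta_z=y+s_i\circ\psi_i(z).$$

Chain $(z,\omega)$ is *active*, with demand $1$, if $z\in\Gamma$ and $\mathrm{tag}_{i,\eta_z}(\omega)=b+\zeta_z$. All other demands are $0$. Exactly $B$ chains are active, and there are $|R|/B$ pairs $(\Gamma,b)$.

An active chain of type $z$ is *exposed* in data center $a$ if $\pi_i(a)=\eta_z$. By Lemma 3, all $q^L$ chains entitled to its shared server in $a$ are then active. If it is not exposed, it is the only active one among them.

### 2.3 Proof of the Lower Bound

**Theorem 1.** *For all migration costs $\delta_1,\dots,\delta_k$ with minimum $1$ and sum $W\ge4$, there is an instance on a tree of depth two in which every chain has these costs, all demands are $0$ or $1$, and*

$$k,|R|\le n\le\exp\exp\big(O(\sqrt{\log W}\,\log\log W)\big).$$

*On this instance, every randomized algorithm with any fixed window has competitive ratio at least $W/20$. All nonzero parameters lie between $n^{-O(1)}$ and $n^{O(1)}$.*

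Lemma 4 bounds the offline cost, and Lemmas 5 and 6 bound the online cost.

**Lemma 4.** *There is an offline solution that pays at most $5|R||I|$ per phase.*

*Proof.* At the start of the phase, move each chain of type $z$ to data center $a_s(z)$, with its light VNF on its shared server. This costs at most $W|R|\le|I||R|$.

Fix a round and a pair $(\Gamma,b)$. By Lemma 2, there is one value of $y$ for which all active chains are exposed. For every other $y$, none is exposed.

In the exceptional slot, move the active light VNFs to their private servers, and move them back afterwards. This costs $2B$ in migration and $\beta$ in N-PoP congestion. In each other slot, a shared server carries at most one active VNF, so $Y(t)\le1/U$. Always $Z(t)\le1/U$, and there is no operating cost.

The $U$ slots of the pair therefore cost at most $2B+2\beta+1\le4B$. A round costs at most $4|R|$. □

Now fix a deterministic online algorithm and a round $i$, and condition on all earlier rounds. Consider the placement just before round $i$. Because of the idle slots, it is determined by the earlier rounds, while $s_i$ and the new shifts remain independent and uniform.

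In this placement, the *home* of a chain is a data center that holds the largest share of its VNFs, weighted by migration cost. Any other data center holds weight at most $W/2$. Bringing the whole chain to another data center thus costs at least $W/2$.

Fix $(\Gamma,b)$. Let $f_y$ be the fraction of the active chains of slot $(\Gamma,b,y)$ that are exposed in their homes. For the offline solution, all exposures fall on one value of $y$. The next lemma says that an online algorithm cannot arrange this.

**Lemma 5.** *We have $\sum_y\mathbb E f_y=1$ and $\sum_y\mathbb E f_y^2\le1/W$.*

*Proof.* Let $f_{y,z}$ be the same fraction within type $z$. Then $f_y$ is the average of $f_{y,z}$ over $z\in\Gamma$. Let $F_z$ be the distribution of $\pi_i(\text{home})$ for a uniform chain of type $z$. It does not depend on $s_i$ or the shifts.

Given $s_i$, the variable $f_{y,z}$ depends only on $\zeta_z$. The shift selects a uniform class from a partition of $\Omega$ into equal classes. Hence

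$$\mathbb E[f_{y,z}\mid s_i]=F_z(y+s_i\circ\psi_i(z)).$$

Summing over $y$ proves the first claim.

For $z\ne z'$ the shifts are independent. Let $\eta\sim F_z$ and $\eta'\sim F_{z'}$ be independent of each other and of $s_i$. Then

$$\sum_y\mathbb E[f_{y,z}f_{y,z'}]=\Pr\big[\eta-\eta'=s_i\circ(\psi_i(z)-\psi_i(z'))\big]\le q^{-\mathrm{dist}(\psi_i(z),\psi_i(z'))}.$$

Indeed, each coordinate in which the two vectors $\psi_i$ differ prescribes a coordinate of $s_i$. The final bound also holds for $z=z'$, since $f_{y,z}^2\le f_{y,z}$.

Average over $z,z'\in\Gamma$. As $\psi_i$ maps $\Gamma$ bijectively onto $\{0,\dots,p-1\}^m$,

$$\sum_y\mathbb E f_y^2\le\Big(\frac1p+\frac{p-1}{pq}\Big)^m\le\Big(\frac2p\Big)^m\le\frac1W.\qquad\square$$

**Lemma 6.** *The expected online cost of a round is at least $W|R|/4$.*

*Proof.* Consider slot $(\Gamma,b,y)$. Its operating and congestion cost is at least $\beta$ if an active chain uses an N-PoP that is not permitted, spans two data centers, or uses a private server.

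Suppose none of this happens. Each active chain then lies in one data center, with its light VNF on its shared server. A shared server used by an exposed chain has all of its $q^L$ entitled chains active. So there are at most $B/q^L$ such servers per data center, and at most

$$|\Sigma|B/q^L=B/(qU^2)$$

in total. If at least $B/(qU)$ active chains are exposed where they lie, some shared server carries load at least $U$. The slot again costs at least $\beta$.

In the remaining case, at least $B(f_y-\frac1{qU})$ active chains are exposed in their homes but lie entirely in another data center. Each has paid at least $W/2$ for migration during the round. Charge this amount to the present slot. No chain is charged twice, because each chain is active and exposed in its home in exactly one slot of the round: its type determines $\Gamma$, its home determines $y$, and its tag then determines $b$.

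Since $\beta=\frac{WB}2\cdot\frac1W$, in every case the slot accounts for at least

$$\frac{WB}2\Big(\min\Big\{f_y,\frac1W\Big\}-\frac1{qU}\Big).$$

We have $\min\{f,1/W\}\ge f-Wf^2/4$ for all $f\ge0$. By Lemma 5, the $U$ slots of $(\Gamma,b)$ account in expectation for at least

$$\frac{WB}2\Big(1-\frac14-\frac1q\Big)\ge\frac{WB}4.$$

There are $|R|/B$ such pairs. □

*Proof of Theorem 1.* By Lemma 6, every deterministic algorithm pays at least $W|R||I|/4$ per phase in expectation. By averaging, so does every randomized algorithm. Lemma 4 gives the ratio $W/20$, and taking many phases removes any additive constant.

For the size, $|R|=p^{hm}q^{(hm+1)L}$ and $|\Sigma||R|\le n\le1+|\Sigma|(1+2|R|)$. Therefore

$$\log n=O(h^2m^2\log q)=\exp(O(\sqrt m\log m)).\tag{1}$$

Finally, $k\le W\le U\le n$ and $B\le|R|$, which bounds all parameters. □

Adding leaves on which no VNF is permitted changes nothing. Solving (1) for $W$ gives the following.

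**Corollary 1.** *There is a constant $c>0$ such that, for all large $n$ and all*

$$4\le W\le\exp\big(c(\log\log n/\log\log\log n)^2\big),$$

*the lower bound $W/20$ holds on a tree with $n$ N-PoPs. In particular, no ratio polylogarithmic in the instance size is possible, either for unit migration costs or for chains of two VNFs.*

The two cases use the cost lists $(1,\dots,1)$ and $(W-1,1)$.

## 3 Online SFC Placement with and without a Congestion Budget

We now give one algorithm with two modes, both with window $1$. In *priced mode* it receives only the current demands. In *budget mode* it also receives a number $\tau_t$ in each slot. Symbols introduced in Sections 2.2 and 2.3 are reused with new meanings.

### 3.1 Decision Trees

**Loads.** We use Räcke's oblivious routing theorem [7]. In every connected undirected capacitated network, one can fix a unit flow for each pair of nodes so that scaling these flows routes any demands with at most $\rho=O(\log n)$ times the optimal congestion. We route all hops this way.

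Call N-PoPs and links *resources*. There are at most $n^2$ of them. Scale loads on $v$ by $\beta/M^v$ and loads on $e$ by $\gamma/(\rho N^e)$. Let $\Lambda$ be the largest scaled load of a placement. Its congestion cost $\beta Y+\gamma Z$ is at least $\Lambda$ under any routing, and at most $(1+\rho)\Lambda$ under ours.

**Classes.** The *class* of a placement of one chain is its largest scaled load when it runs alone at unit demand, rounded up to an integer power of two (zero stays zero). Before rounding, this is within a factor $2|X_r|$ of the largest contribution of one VNF or hop. That contribution takes $O(n^2)$ values, so a chain has $O(n^2\log 2W)$ classes.

**Trees.** Lay out the VNFs of a chain as consecutive segments of lengths $\delta_{r,x}$. Choose a uniform point in the middle third, make the VNF containing it the root, and recurse on both sides. Add a *top node* above the root. Let $D_u$ be the total migration cost of the VNFs at or below node $u$.

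Each recursive call has at most two thirds of its parent's weight. So the tree has at most $d=2+\lfloor\log_{3/2}W\rfloor$ levels. A call of weight $D$ picks VNF $u$ with probability at most $3\delta_u/D$. Consequently,

$$\sum_{u'\text{ at or below }u}D_{u'}\le dD_u,\qquad\text{and}\qquad\mathbb E D_u\le3d\,\delta_u\ \text{ for each VNF }u.\tag{2}$$

The trees are drawn once. We condition on them until the proof of Theorem 3.

**States.** The *labels* of a VNF are the N-PoPs. The labels of a top node are the classes in priced mode, and one dummy label in budget mode.

A *state* $\xi$ at node $u$ labels the path from the top node to $u$. We write $\xi'\preceq\xi$ if $\xi'$ is a nonempty prefix of $\xi$, possibly $\xi$ itself. Of two consecutive VNFs, one is an ancestor of the other, and we assign their hop to the lower one. A state therefore determines the operating cost $c(\xi)$ of its last VNF, and the scaled load $\ell_j(\xi)$ of that VNF and its hops on each resource $j$. Both are zero at top nodes.

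The *threshold* $\tau_\xi$ is $l_r(t)$ times the class in $\xi$ in priced mode, and $\tau_t$ in budget mode.

A *decision point* is a pair $o=(\xi,u)$, where $\xi$ is a state at the parent of $u$. For a top node, $\xi$ is the empty state $\emptyset$. Each decision point keeps a distribution $p_o$ on the labels of $u$. Choosing label $b$ leads to state $\xi b$.

Independent choices from the top down produce a random placement. Let $P_\xi$ be the probability of reaching $\xi$. Let $\mu_{\xi,j}$ be the expected load on $j$ of the states at or below $\xi$, given that $\xi$ is reached. Thus $\mu_{\emptyset,j}$ is the expected total load on $j$.

### 3.2 The Algorithm

For $\xi\ne\emptyset$, let $J_\xi=\{j:\mu_{\xi,j}>4\tau_\xi\}$. Let $j^*$ maximize $\mu_{\emptyset,j}$. Let $r^*$ be a chain whose top state has the largest expected threshold, and call this expectation $\bar\tau$. Define the charge

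$$g_\xi=c(\xi)+\ell_{j^*}(\xi)+\tau_\xi\mathbf 1[\xi\text{ is a top state of }r^*]+\sum_{\xi'\preceq\xi}\sum_{j\in J_{\xi'}}\ell_j(\xi)-2\tau_\xi|J_\xi|.$$

With $g_\emptyset=0$, the expected charge at or below $\xi$ is

$$G_\xi=g_\xi+\sum_{o=(\xi,u)}\sum_bp_o(b)\,G_{\xi b}.\tag{3}$$

Let $G^+_\xi$ be the same quantity without the negative terms. The negative term of a state $\xi'$ is at most half of $\sum_{j\in J_{\xi'}}\mu_{\xi',j}$, which is the expected positive charge created by $J_{\xi'}$. Hence $G^+_\xi/2\le G_\xi\le G^+_\xi$. In particular, $G_\xi\ge0$ and

$$\sum_\xi P_\xi c(\xi)+\max_j\mu_{\emptyset,j}+\bar\tau+\Xi=G^+_\emptyset\le2G_\emptyset,\qquad \Xi:=\sum_{\xi\ne\emptyset}P_\xi\sum_{j\in J_\xi}\mu_{\xi,j}.\tag{4}$$

Each decision point also holds a sample, using its own randomness. Below the top, the sample has law $p_o$. At a top node it has law $\hat p_o$, obtained by doubling the lowest half of the mass of $p_o$, in increasing order of class. When a law changes, the sample is updated by a maximal coupling. It then changes with probability equal to the total variation distance.

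Set $\epsilon=1/(8d)$, and let $s_u$ be $\epsilon$ divided by the number of labels of $u$.

**Algorithm 1.** Initially, each $p_o$ is concentrated on the label that its node has in the initial placement. In slot $t$:

1. Choose an integer $S$ so large that every $\lambda_b$ below is at most $\epsilon$, whatever the distributions are. This is possible because the charges in a slot are bounded.
2. Perform $S$ *steps*. In each, recompute the charges and update all decision points $o=(\xi,u)$ simultaneously by
$$\lambda_b=\frac{G_{\xi b}}{S\,d\,D_u},\qquad\bar\lambda=\sum_bp_o(b)\lambda_b,\qquad p'_o(b)=p_o(b)(1-\lambda_b)+\bar\lambda\,\frac{p_o(b)+s_u}{1+\epsilon}.$$
Then update the samples.
3. Deploy the placement given by the samples at the start of a uniformly random step. Carry the final distributions and samples to the next slot.

Given the trees and the input, the distributions evolve deterministically. There are $n^{O(d)}$ states per chain.

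### 3.3 Proof of the Competitive Ratios

**Theorem 2.** *On every connected undirected network, Algorithm 1 in priced mode has expected cost $O(W\log^6(nW))\cdot\mathrm{OPT}$.*

**Theorem 3.** *On every connected undirected network, consider any offline solution whose congestion cost is at most $\tau_t$ in each slot $t$. Let $C^*$ be its total operating and migration cost. Algorithm 1 in budget mode has expected total cost $O(\log^7(nW))\,(C^*+\sum_t\tau_t)$.*

Let $\bar G_t$ be the average of $G_\emptyset$ over the steps of slot $t$. Lemmas 7 and 8 bound the online cost by $\sum_t\bar G_t$, and Lemma 9 compares that sum with an offline solution.

**Lemma 7.** *The expected migration cost is at most $8\sum_t\bar G_t$.*

*Proof.* A step changes $p_o$ by at most $\bar\lambda$ in total variation. We claim that $\hat p_o$ changes by at most $4\bar\lambda$.

For a measure $p$ of mass at least $1/2$, its lowest half is

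$$p^\downarrow(b)=\min\Big\{p(b),\Big(\tfrac12-\sum_{b'<b}p(b')\Big)_+\Big\}.$$

If $p\le\tilde p$ pointwise, then $\tilde p^\downarrow-p^\downarrow\le\tilde p-p$. Both halves have mass $1/2$, so $\|\tilde p^\downarrow-p^\downarrow\|_1\le2\|\tilde p-p\|_1$. Comparing $p_o$ and $p'_o$ with their pointwise maximum proves the claim.

A VNF moves in a step only if a sample changes on its current path of decision points. A change at node $u$ moves weight at most $D_u$. Below the top, $(\xi,u)$ is reached with probability at most $2P_\xi$, independently of its own sample. So the expected movement in a step is at most

$$\frac4{Sd}\sum_{\xi\ne\emptyset}P_\xi G_\xi.$$

Each level contributes at most $G^+_\emptyset\le2G_\emptyset$ to the sum. The movement is thus at most $8G_\emptyset/S$. The deployed placements are a subsequence of the sampled ones, so the triangle inequality finishes the proof. □

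**Lemma 8.** *The expected operating and congestion cost of slot $t$ is $O(d\log^2n)\,\bar G_t$.*

*Proof.* Consider the sampled placement at the start of a step. It reaches $\xi$ with probability at most $2P_\xi$. By (4), its expected operating cost is at most $4G_\emptyset$. By Markov's inequality, every threshold that it can use is at most $2\bar\tau$.

Call a state *$j$-exceptional* if some prefix $\xi'$ of it has $j\in J_{\xi'}$. The expected load of $j$-exceptional states on $j$, summed over all $j$, is at most $2\Xi$.

Fix $j$ and a nonempty state $\xi$ whose top label can be sampled. Given that $\xi$ is reached, let $K_\xi$ be the load on $j$ of the non-exceptional states at or below it. Then $\mathbb EK_\xi\le4\tau_\xi\le8\bar\tau$. If $\bar\tau=0$, these loads vanish. Otherwise put $\theta=1/(24d\bar\tau)$. We claim that for a node of height $i$,

$$\mathbb E e^{\theta K_\xi}\le1+(1+1/d)^{i+1}\,\theta\,\mathbb EK_\xi.$$

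This is trivial for exceptional $\xi$. Otherwise, independence of the children and induction give $\mathbb Ee^{\theta K_\xi}\le e^y$, where $y=(1+1/d)^i\theta\,\mathbb EK_\xi$. For a leaf this is an equality. Since $i<d$, we have $y\le1/d$. Thus $e^y\le1+y+y^2\le1+(1+1/d)y$, which proves the claim.

Different chains are independent, and $\hat p_o\le2p_o$. The total non-exceptional load $K^j$ on $j$ therefore satisfies $\mathbb Ee^{\theta K^j}\le\exp(6\theta\mu_{\emptyset,j})$. Summing over resources and applying Jensen's inequality gives

$$\mathbb E\Lambda\le6\max_j\mu_{\emptyset,j}+48\,d\,\bar\tau\ln n+2\Xi=O(d\log n)\,G_\emptyset.$$

Multiply by $1+\rho$ and average over the steps. □

Fix an offline solution, which in budget mode respects the budgets. It labels every node $u$, where a top node in priced mode receives the class of the chain's current placement. This determines a state $\xi_u$, a decision point $o_u$ and a label $b_u$. In both modes, its load on any resource at or below $\xi_u$ is at most $\tau_{\xi_u}$.

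Let $c^*_t$, $\Lambda^*_t$ and $\tau^*_t$ be its operating cost, largest scaled load and largest threshold in slot $t$. Put $\kappa=(1+2\epsilon)/(1-\epsilon)$, so that $\kappa^d\le(1+4\epsilon)^d<2$. With $|u|\in\{1,\dots,d\}$ denoting the level of $u$, define

$$\phi_u=\ln\frac{1+s_u}{p_{o_u}(b_u)+s_u},\qquad\Phi=(1+2\epsilon)\,d\sum_u\kappa^{|u|-1}D_u\phi_u.$$

Initially $\Phi=0$. The term of $u$ always lies in $[0,2dHD_u]$, where $H=\max_u\ln(1+1/s_u)=O(\log(nW))$.

**Lemma 9.** *While the offline solution holds its placement for slot $t$, each step changes $\Phi$ to a value $\Phi'$ with*

$$G_\emptyset\le2(c^*_t+\Lambda^*_t+\tau^*_t)+S(\Phi-\Phi').$$

*Proof.* At $o=o_u$ with $b=b_u$, the update gives

$$\frac{p'_o(b)+s_u}{p_o(b)+s_u}\ge1-\lambda_b+\frac{\bar\lambda}{1+\epsilon}\ge(1-\lambda_b)\Big(1+\frac{\bar\lambda}{1+\epsilon}\Big).$$

Take logarithms, and use $\ln(1+y)\ge y/(1+y)$ and $\lambda_b,\bar\lambda\le\epsilon$. This yields

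$$\bar\lambda\le\kappa\lambda_b+(1+2\epsilon)(\phi_u-\phi'_u).$$

Multiply by $SdD_u\kappa^{|u|-1}$ and sum over $u$. By (3), the left side becomes $G_\emptyset+\sum_u\kappa^{|u|}(G_{\xi_u}-g_{\xi_u})$. The terms $G_{\xi_u}$ cancel, leaving

$$G_\emptyset\le\sum_u\kappa^{|u|}g_{\xi_u}+S(\Phi-\Phi').$$

All weights $\kappa^{|u|}$ lie in $[1,2]$. For each $j\in J_{\xi_u}$, the weighted positive charges that it creates total at most $2\tau_{\xi_u}$, and its negative term offsets them. The first three terms of $g$ contribute at most $2(c^*_t+\Lambda^*_t+\tau^*_t)$. □

*Proof of Theorems 2 and 3.* Let $\Delta$ be the total increase of $\Phi$ caused by offline migrations. Lemmas 7–9 bound the expected online cost by

$$O(d\log^2n)\Big(\sum_t(c^*_t+\Lambda^*_t+\tau^*_t)+\Delta\Big).$$

In priced mode, $\tau^*_t\le2\Lambda^*_t$, and $\Lambda^*_t$ is at most the offline congestion cost. Suppose the offline solution alters a chain of total weight $D$ in some slot. It pays at least $D/W$, and by (2) the potential rises by at most $2d^2HD$. Thus $\Delta$ is at most $2d^2HW$ times the offline migration cost. The ratio is $O(Wd^3H\log^2n)$, which proves Theorem 2.

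In budget mode, $\Lambda^*_t\le\tau^*_t=\tau_t$, and top labels never change. Migrating VNF $u$ affects only the terms at or below $u$. By (2), the potential rises by at most $2d^2HD_u$. Its expectation over the random tree is at most $6d^3H\delta_u$. The resulting factor is $O(d^4H\log^2n)$, which proves Theorem 3. □

The solution of Lemma 4 respects budgets that take only two values outside the idle slots, and the bound of that lemma already pays for them. On the hard instance, one bit per slot therefore lowers the online cost per phase from $\Omega(W)|R||I|$ to $W^{o(1)}|R||I|$. No fixed window of exact demand predictions does so.

## 4 Related Work

The closest work is [1], whose model we use. Jia et al. [8] give a competitive algorithm for scaling chains across data centers, with a ratio that depends on the cost parameters. Lukovszki and Schmid [9] obtain tight logarithmic bounds for admitting chains without migration, assuming large enough capacities. Neither charges the maximum congestion of each slot. Bhattacharya et al. [2] chase fractional packing and covering constraints that are given to the algorithm, as our budgets are.

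The problem is a metrical task system on all joint placements. For $N$ states, the worst-case randomized ratio of such systems is $\Theta(\log^2N)$ [10], [11]. The upper bound is polynomial in the total number of VNFs here. The lower bound chooses its own metric and cost functions, whereas our adversary controls only volumes. For the related online bisection problem, the best randomized lower bound reported in [12] is logarithmic. We know of no earlier superpolylogarithmic lower bound for the present objective on undirected networks.

Lemmas 1 and 2 are known tools [3]–[6]. The new steps are their use in a migration lower bound and the key-and-tag construction, which lets volumes alone single out an affine subspace of data centers. Hoppenworth et al. [13] use Reed–Muller codes for a lower bound on online directed Steiner network, a problem with irrevocable purchases.

Algorithm 1 combines several known ideas. Its update is a variant of the share algorithms of [14], [15], applied to conditional distributions on a tree in the spirit of [16]. Controlling conditional loads to obtain concentration comes from offline tree rounding [17], [18]. Linearizing a norm repeatedly within a slot and deploying an intermediate configuration also appears in [19].

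## 5 Conclusion and Future Work

Online SFC placement with priced congestion has no polylogarithmic competitive ratio, even on trees. On undirected networks, its worst-case ratio is the weighted chain length up to polylogarithmic factors, throughout the range of Corollary 1. A congestion budget for each slot removes the linear dependence.

For larger $W$ we have not determined the ratio. In particular, our lower bound is not polynomial in $n$. By (1), vectors as in Lemma 1 with fixed primes $5\le p<q$ and dimension $h=m^{O(1)}$ would raise it to $\exp((\log n)^{\Omega(1)})$. Any algorithm with ratio $\exp((\log n)^{o(1)})$ would therefore rule out such matching vectors, which to our knowledge is an open problem. A second direction is to attain the bounds of Section 3 in polynomial time.
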